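# ON THE BEST POSITIVE DEFINITE WEIGHTING FUNCTION FOR ESTIMATING A MODE

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Suppose that the mode of a probability density function is estimated by the point at which a kernel estimate of the density is largest. Must the best kernel for this purpose itself have only one mode?

Parzen [11] introduced this estimate, the sample mode, and left aside the choice of the kernel, or weighting function. The six weighting functions of his Table 1 that he retains when he turns to the mode have a common feature: each is nonnegative and has a nonnegative Fourier transform. The first property makes the estimate a density. The second, positive definiteness, is necessary for admissibility, since replacing a transform that changes sign by its positive part lowers the mean integrated square error for every square integrable density (Cline [3]).

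If only nonnegativity is required, the answer to our question is known. The best radial weighting function for the mode is the biweight, proportional to $(1-|y|^2)_+^2$ (Eddy [5], Granovsky and Müller [6], and, in every dimension, Yamasaki and Tanaka [12]). It is unimodal, but its transform changes sign. We know of no treatment of the problem with both requirements. The nearest is that of Kravitz and Steinerberger [8], who impose positive definiteness in a different smoothing problem on the integers and obtain triangular weights.

In this paper we consider nonnegative, positive definite, radial weighting functions on $\mathbb R^d$. We compare them by the asymptotic mean square error of the sample mode at the best bandwidth. Up to scale there is exactly one best weighting function (Theorem 1A), and its shape depends on the dimension.

(i) *If $d\not\equiv3\pmod 4$, and in particular on the line, it is not unimodal.* It falls to zero at some radius and becomes positive again farther out (Theorem 5A).

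(ii) *If $d=3$, it is unimodal and has compact support.* We determine it by a convergent iteration (Theorem 6A).

We do not decide the cases $d=7,11,\dots$. In case (i) we do not determine the number or the size of the outer lobes, which we expect to be very small.

The duality employed is of the kind used by Cohn and Elkies [4]. The device of varying the zeros of an extremal entire function appears in [7] and [2], and the comparison in Section 4 is suggested by the theory of $L_p$ extremal polynomials (see [10]). Standard facts on entire functions may be found in Boas [1].

**1. A class of weighting functions and its best member.** Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and let $\theta_n$ maximize $(nh^d)^{-1}\sum_jK\{(x-X_j)/h\}$. We take $K$ to be radial (even, if $d=1$), and we often write radial functions as functions of the radius. Put $\hat\varphi(u)=\int e^{-iu\cdot y}\varphi(y)\,dy$, $k=\hat K$, and

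$$\sigma^2=\int|y|^2K(y)\,dy,\qquad J=J(K)=\int|\nabla K|^2\,dy=(2\pi)^{-d}\int|u|^2k^2\,du .$$

The letter $c$ denotes positive constants, not always the same.

Suppose that $f$ has a unique mode with nonsingular Hessian. Under the usual smoothness conditions on $f$ and $K$, the asymptotic mean square error of $\theta_n$ is $c_1\sigma^4h^4+c_2J/(nh^{d+2})$, where $c_1,c_2$ depend only on $f$ (see [5], [12]). If $c_1>0$, its minimum over $h$ is proportional to $\{C(K)/n\}^{4/(d+6)}$, where

$$C(K)=\sigma^{d+2}J. \tag{1.1}$$

Thus $C(K)$ is proportional to the number of observations needed for a given accuracy. It is unchanged by a change of scale.

Let $\mathcal P$ be the class of radial probability densities with $k\geq0$, $\sigma<\infty$ and $J<\infty$. Its members lie in the Sobolev space $H^1$ and, being radial, are continuous away from the origin. We call $K$ *unimodal* if it is a nonincreasing function of the radius. Table 1 compares some members of $\mathcal P$ with the biweight.

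TABLE 1 ($d=1$)

| $K$ | $\sigma^2$ | $J$ | $C(K)/C(\text{biweight})$ |
|---|---|---|---|
| normal | $1$ | $1/(4\pi^{1/2})$ | 1.219 |
| triangular | $1/6$ | $2$ | 1.176 |
| piecewise cubic of [11] | $1/12$ | $16/3$ | 1.109 |
| $\frac34(1-y^2)_+$ convolved with itself | $2/5$ | $17/35$ | 1.062 |
| biweight (not in $\mathcal P$) | $1/7$ | $15/7$ | 1 |

Let $\mathcal C$ be the convex cone of nonnegative multiples of members of $\mathcal P$. For $\lambda,\mu>0$ define

$$q(y)=\mu-\lambda|y|^2,\qquad E(K)=\tfrac12J(K)-\int qK\,dy. \tag{1.2}$$

THEOREM 1A. *The functional $C$ attains its minimum on $\mathcal P$, and the minimizer is unique up to scale. A member of $\mathcal P$ minimizes $C$ if and only if it minimizes $E$ on $\mathcal C$ for some $\lambda,\mu>0$. The minimum of $C$ over the unimodal members of $\mathcal P$ is also attained.*

PROOF. For $K\in\mathcal P$, the value of $E$ at $as^{-d}K(y/s)$ is $\frac12a^2s^{-d-2}J-a(\mu-\lambda s^2\sigma^2)$. With $x=s\sigma$, its minimum over $a\geq0$ is

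$$-(\mu-\lambda x^2)_+^2\,x^{d+2}/\{2C(K)\},$$

which is least when $(d+6)\lambda x^2=(d+2)\mu$. Hence a minimizer of $E$ is nonzero and, once normalized, minimizes $C$.

Conversely, a minimizer of $C$ minimizes $E$ if $\lambda,\mu$ are defined by $(d+6)\lambda\sigma^2=(d+2)\mu$ and $\mu-\lambda\sigma^2=J$. Two minimizers of $C$ with the same $\sigma$ therefore minimize the same strictly convex functional, and so coincide.

For existence take $\lambda=\mu=1$, and put $M=\int(1+|y|^2)K$. Then
$$E\geq\tfrac12(J+M)-\tfrac32\int_{|y|<2}K.$$
Nash's inequality $\|K\|_2\leq cJ^{d/(2d+4)}\|K\|_1^{2/(d+2)}$ now gives $E\geq\frac14(J+M)-c$. A minimizing sequence thus has a subsequence converging weakly in $H^1$, in $L^1$, and almost everywhere. The limit lies in $\mathcal C$ and is a minimizer, by lower semicontinuity. The same argument applies to the unimodal members.

**2. Conditions for a minimum.** In Sections 2 to 5, $K$ is a minimizer of $C$ in $\mathcal P$, and $q$ is the corresponding function (1.2). Put
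$$L(\varphi)=\int\nabla K\cdot\nabla\varphi-\int q\varphi .$$
Since $\mathcal C$ is a convex cone,

$$L(K)=0,\qquad L(\varphi)\geq0\quad\text{for }\varphi\in\mathcal C. \tag{2.1}$$

Let $N_\tau$ be the normal density with transform $e^{-\tau|u|^2}$. For $\varphi\in\mathcal C$, the functions

$$\varphi_\tau=(\varphi\,e^{-\tau|y|^2})*N_\tau \tag{2.2}$$

are Schwartz functions in $\mathcal C$. As $\tau\to0$ they converge to $\varphi$ in $L^2$ and in $L^1((1+|y|^2)\,dy)$.

THEOREM 2A. *The function $w=-\Delta K$ is square integrable. There are locally finite nonnegative measures $a,b$ on $[0,\infty)$ such that, for every radial Schwartz function $\varphi$,*

$$\int(w-q)\varphi\,dy=\int\varphi\,da+\int\hat\varphi\,db. \tag{2.3}$$

*The measure $a$ is carried by $\{r>0:K(r)=0\}$, and $b$ by $\{t>0:k(t)=0\}$.*

PROOF. By (2.1),

$$0\leq L(K*N_\tau)-L(K)=2d\lambda\tau-(2\pi)^{-d}\int|u|^2(1-e^{-\tau|u|^2})k^2\,du.$$

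Divide by $\tau$ and apply Fatou's lemma to obtain $\int|u|^4k^2<\infty$. Thus $w\in L^2$, and $L(\varphi)=\int(w-q)\varphi$.

Let $v_0=(1+|y|^2)^{-d-2}$. It is a mixture of normal densities, so $\hat v_0>0$. Then $v=v_0+\hat v_0$ lies in $\mathcal C$, and both $v$ and $\hat v$ are continuous and at least $v_0$.

Consider the span of $v$ and the real radial Schwartz functions. The map $\varphi\mapsto(\varphi/v,\hat\varphi/\hat v)$ embeds it in the continuous functions on two disjoint copies of $[0,\infty]$. The image contains the constants, and by (2.1) $L$ is a positive functional on it. By the Hahn–Banach and Riesz theorems, $L$ is represented by a finite nonnegative measure. The images of Schwartz functions vanish at $\infty$, and (2.3) follows.

Now put $\varphi=K_\tau$ in (2.3). The left side tends to $L(K)=0$. Also $K_\tau\to K$ away from the origin, $\hat K_\tau\to k$ everywhere, and $\liminf K_\tau(0)\geq(2\pi)^{-d}\int k>0$. Fatou's lemma gives the last assertion.

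We fix from now on a function $\psi=\psi_0*\psi_0$, where $\psi_0$ is a smooth radial probability density with compact support in $|y|<\frac12$. Both $\psi$ and $\hat\psi$ are nonnegative.

**3. The transform of a minimizer without outer lobes.** In this section and the next we *assume* that

$$K(y)>0\quad\text{for }0<|y|<1,\qquad K(y)=0\quad\text{for }|y|\geq1. \tag{3.1}$$

Then $k(t)$ is an even entire function with $|k(t)|\leq e^{|\operatorname{Im}t|}$. We put $p=d+5$. "Type" will mean exponential type.

THEOREM 3A. *Under (3.1), $k=G^2$, where $G$ is a real even entire function of type at most $\frac12$ with only real zeros, $G(0)=1$, and $\int_0^\infty t^{p-2}G^4\,dt<\infty$. If $S$ is even, entire and of type at most $\frac12$, and $\int_0^\infty t^{p+2}|GS|^2\,dt<\infty$, then*

$$\int_0^\infty t^pG^3S\,dt=0. \tag{3.2}$$

*There is a constant $\kappa>0$ such that, at each positive zero $r$ of $G$,*

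$$\tfrac14r^2G'(r)^2\,b(\{r\})=\kappa\int_0^\infty\frac{t^pG(t)^4}{(t^2-r^2)^2}\,dt. \tag{3.3}$$

PROOF. Let $\varphi$ be smooth and radial, with compact support in the open unit ball. By (2.3) and (3.1),

$$\int(w-q)\varphi\,dy=\int\hat\varphi\,db. \tag{3.4}$$

We first extend (3.4) to square integrable $\varphi$. Put $M(u)=\sup_{|u'-u|\leq1}|\hat\varphi(u')|$. Writing $\varphi=\varphi\chi$, with a fixed smooth cutoff $\chi$ equal to 1 on the ball, we see that $M$ is at most the convolution of $|\hat\varphi|$ with a fixed integrable function. Hence $\|M\|_2\leq c\|\varphi\|_2$.

Define $\varphi_1$ by $\hat\varphi_1=M*\hat\psi$. It is smooth and radial, and its support lies in that of $\psi$. Moreover $\hat\varphi_1\geq c|\hat\varphi|$ and $\|\varphi_1\|_2\leq c\|\varphi\|_2$. Applying (3.4) to $\varphi_1$ gives
$$\int|\hat\varphi|\,db\leq c\|\varphi\|_2 .$$
By continuity, (3.4) holds for all radial $\varphi\in L^2$ vanishing outside the ball.

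Let $F$ be even, entire and of type at most 1, with $\int_0^\infty t^{p+2}|F|^2\,dt<\infty$. By the Paley–Wiener theorem, $t^4F(t)$ is the transform of such a $\varphi$. Since $\int q\varphi=\mu\hat\varphi(0)+\lambda\Delta\hat\varphi(0)=0$, Parseval's formula turns (3.4) into

$$\kappa\int_0^\infty t^pkF\,dt=\int t^4F\,db. \tag{3.5}$$

The condition $w\in L^2$ says that $\int_0^\infty t^{p-2}k^2\,dt<\infty$. If $k$ had a nonreal zero $z$, we could therefore take $F=k/(t^2-z^2)$, which vanishes at all the real zeros of $k$. This would give
$$\int_0^\infty \frac{t^pk^2}{t^2-z^2}\,dt=0 .$$
But if $z^2<0$ the integrand is nonnegative, and otherwise its imaginary part has constant sign. So all the zeros are real.

The zeros have even order because $k\geq0$, and therefore $k=G^2$ as stated. The choices $F=GS$ and $F=k/(t^2-r^2)^2$ in (3.5) give (3.2) and (3.3).

**4. Limits for the zeros of the transform.** We now show that (3.2) forces the zeros of $G$ to approach an arithmetic progression. Put $\omega=\pi p/8$ and $\nu=(p-2)/4$. We compare $G$ with

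$$j(t)=\tfrac12\pi^{1/2}\,t^{-\nu}J_\nu(t/2),$$

where $J_\nu$ is the Bessel function. The function $j$ is even, entire, of type $\frac12$, and positive on the imaginary axis. As $t\to\infty$, the function $Y_0(t)=t^{p/4}j(t)$ satisfies

$$Y_0(t)=\cos(\tfrac12t-\omega)+O(1/t),\qquad Y_0'(t)=-\tfrac12\sin(\tfrac12t-\omega)+O(1/t). \tag{4.1}$$

Norms in this section are taken on $(0,\infty)$ unless otherwise indicated. The following lemma says that $j$ nearly satisfies (3.2).

LEMMA 4a. *If $S$ is real, even, entire and of type at most $\frac12$, and $t^{p/4}S\in L^1\cap L^4$, then*

$$\Big|\int_0^\infty t^pj^3S\,dt\Big|\leq c\,\|t^{p/4}S\|_4 ,$$

*where $c$ depends only on $p$.*

PROOF. By Nikol'skii's inequality, for every $\epsilon>0$,
$$\|S\|_\infty^4\leq c_0\|S\|_4^4\leq c_0\epsilon\|S\|_\infty^4+c_0\epsilon^{-p}\|t^{p/4}S\|_4^4 .$$
Taking $\epsilon=1/(2c_0)$, we obtain

$$|S(z)|\leq\|S\|_\infty e^{|\operatorname{Im}z|/2}\leq c\,\|t^{p/4}S\|_4\,e^{|\operatorname{Im}z|/2}. \tag{4.2}$$

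We may suppose that $S(z)e^{-|\operatorname{Im}z|/2}$ decreases faster than any power of $|z|$. Indeed, let $\chi$ be the transform of a smooth even probability density supported in $[-\frac12,\frac12]$. The functions $S(\rho z)\chi((1-\rho)z)$ have this property, and they converge to $S$ in both weighted norms as $\rho\uparrow1$.

The integral to be bounded is $\int Y_0^3\,t^{p/4}S\,dt$, and by (4.1)

$$Y_0^3=\tfrac34\cos(\tfrac12t-\omega)+\tfrac14\cos(\tfrac32t-3\omega)+O\{(1+t)^{-1}\}.$$

Hölder's inequality bounds the contribution of the remainder. For $l=1,3$, rotation of the path of integration gives

$$\int_0^\infty t^{p/4}e^{ilt/2}S(t)\,dt=ie^{i\omega}\int_0^\infty s^{p/4}e^{-ls/2}S(is)\,ds.$$

Since $S(is)$ is real, the first cosine contributes nothing. By (4.2), the second contributes at most $c\|t^{p/4}S\|_4$.

THEOREM 4A. *Assume (3.1), and put $\beta=\pi(d+1)/4$. Apart from finitely many, the positive zeros of $G$ may be numbered so that, as $m\to\infty$,*

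$$r_m=2\pi m+\beta+o(1),\qquad b(\{r_m\})\geq c\,m^{(d-3)/2}. \tag{4.3}$$

PROOF. Put $Y=t^{p/4}G$. For $T\geq1$ let $A_T=G(iT)/j(iT)$, which is positive because $G$ has no imaginary zeros. Then

$$S_T(t)=\frac{G(t)-A_Tj(t)}{t^2+T^2}$$

is real, even, entire and of type at most $\frac12$. Write
$$W=Y-A_TY_0,\qquad I=\int_0^\infty \frac{W^4}{t^2+T^2}\,dt .$$
Since $\int t^{-2}Y^4\,dt<\infty$ and $Y_0$ is bounded, $I$ is finite. By Hölder's inequality, $S_T$ satisfies the conditions of both (3.2) and Lemma 4a.

Using the inequality $(x^3-y^3)(x-y)\geq\frac14(x-y)^4$, then (3.2), and then the lemma, we find

$$\tfrac14I\leq\int_0^\infty\frac{(Y^3-A_T^3Y_0^3)\,W}{t^2+T^2}\,dt=-A_T^3\int_0^\infty t^pj^3S_T\,dt\leq cA_T^3\,T^{-3/2}I^{1/4}.$$

Hence $I\leq cA_T^4T^{-2}$, and so

$$\|Y-A_TY_0\|_{L^4(0,T)}\leq cA_T. \tag{4.4}$$

The norm of $Y_0$ in $L^4(0,T)$ is of exact order $T^{1/4}$. Comparing (4.4) at $T$ and $2T$ therefore gives
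$$|A_{2T}-A_T|\leq cT^{-1/4}(A_T+A_{2T}),$$
so that $|\log(A_{2T}/A_T)|\leq cT^{-1/4}$ for large $T$. Along the powers of 2, then, $A_T$ tends to a limit $A$ with $0<A<\infty$, and $|A_T-A|\leq cT^{-1/4}$. By (4.4), $Y-AY_0\in L^4(0,\infty)$.

The function $D=G-Aj$ is bounded and of finite type, so $D=D*\zeta$ and $D'=D*\zeta'$ for some Schwartz function $\zeta$. Thus $t^{p/4}(|D|+|D'|)$ is at most the convolution of the $L^4$ function $(1+|t|)^{p/4}|D|$ with an $L^{4/3}$ function, and it tends to 0 at infinity. With (4.1) this gives

$$Y(t)=A\cos(\tfrac12t-\omega)+o(1),\qquad Y'(t)=-\tfrac12A\sin(\tfrac12t-\omega)+o(1).$$

Since $\pi+2\omega=2\pi+\beta$, the first part of (4.3) follows.

At a large zero $r$ we have $G'(r)^2=r^{-p/2}Y'(r)^2\leq cr^{-p/2}$. The interval $r+2<t<r+4$ contributes at least $cr^{-2}$ to the integral in (3.3). Therefore $b(\{r\})\geq cr^{p/2-4}$, which is the second part.

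**5. Failure of unimodality.** A measure concentrated near an arithmetic progression has a transform that is singular at equally spaced radii. Outside the support of $K$, however, (2.3) bounds that transform from above. These two facts conflict unless $\sin\beta=0$.

THEOREM 5A. *Suppose $d\not\equiv3\pmod4$, and let $K$ minimize $C$ in $\mathcal P$. Then there are radii $0<\rho_1<\rho_2<\rho_3$ such that*

$$K(\rho_1)>0,\qquad K(\rho_2)=0,\qquad K(\rho_3)>0.$$

PROOF. If not, the set $\{r>0:K(r)>0\}$ is an interval $(R_0,R)$. Here $R_0=0$, because
$$\int KN_\tau=(2\pi)^{-d}\int k\,e^{-\tau|u|^2}du$$
does not tend to 0 with $\tau$.

If $R=\infty$, then $a=0$. Take a nonzero, nonnegative, smooth radial $\hat\varphi$ with compact support in $\{u\neq0:k(u)>0\}$. The left side of (2.3) is then positive and the right side is zero. So $R<\infty$, and after a change of scale (3.1) holds.

By hypothesis $\sin\beta\neq0$. Since $\sin7\beta=-\sin\beta$, we can choose $l=2$ or $l=8$ so that $\sin\{(l-1)\beta\}<0$. The uniform distribution on the unit sphere has transform

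$$\Lambda(t)=c\,t^{-(d-1)/2}\{\cos(t-\beta+\tfrac12\pi)+o(1)\}.$$

At $t=lr_m$ the cosine tends to $-\sin\{(l-1)\beta\}>0$. By (4.3), for all large $m$,

$$\Lambda(lr_m)\,b(\{r_m\})\geq c/m. \tag{5.1}$$

For $0<\epsilon<1$, let $\varphi$ be the convolution of $\epsilon^{-d}\psi(y/\epsilon)$ with the uniform distribution on the sphere of radius $l$. It is a smooth probability density supported in $1<|y|<l+1$, where $w=0$. By (2.3),

$$\sum_r\Lambda(lr)\,\hat\psi(\epsilon r)\,b(\{r\})=-\int q\varphi-\int\varphi\,da\leq\lambda(l+1)^2,$$

where the sum is over the positive zeros of $G$. Now $\hat\psi\geq0$ and $\hat\psi(\epsilon r)\to1$ as $\epsilon\to0$. By (5.1) and Fatou's lemma, the left side tends to $\infty$. This contradiction proves the theorem.

The minimizer itself need not be smooth enough for the limit theorems on the sample mode. The following consequence is free of that difficulty.

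COROLLARY 5A. *If $d\not\equiv3\pmod4$, there is an infinitely differentiable $K_1\in\mathcal P$ with compact support such that*
$$C(K_1)<\min\{C(K_2):K_2\in\mathcal P,\ K_2\text{ unimodal}\}.$$

PROOF. By Theorems 1A and 5A, the minimum on the right exceeds $C(K)$. Multiply $K$ by $\psi(\epsilon y)/\psi(0)$, convolve with $\epsilon^{-d}\psi(y/\epsilon)$, and normalize. The result is a smooth member of $\mathcal P$ with compact support, and its $\sigma$ and $J$ tend to those of $K$ as $\epsilon\to0$.

**6. The best weighting function in three dimensions.** We show finally that the condition on $d$ in Theorem 5A cannot be dropped. All convolutions and norms in this section are on the line.

Let $U$ be the uniform density on $(-1,1)$, and let $Z=\frac12(\delta_{-1}+\delta_1)$. Let $\mathcal H$ be the space of real even functions $\eta$ that are absolutely continuous on $[-1,1]$, vanish elsewhere, and satisfy $\int\eta=0$ and $\|\eta\|_*^2=\int_{-1}^1\eta'^2<\infty$. For $0\leq x\leq1$ we have
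$$\eta(x)=\int_0^xs\,\eta'\,ds-\int_x^1(1-s)\,\eta'\,ds .$$
This identity and the inequalities of Schwarz and Wirtinger give

$$\|\eta\|_2\leq\frac{\|\eta\|_*}{\pi},\quad\|\eta\|_1\leq\frac{\sqrt2\,\|\eta\|_*}{\pi},\quad\|\eta\|_\infty\leq\frac{\|\eta\|_*}{\sqrt6},\quad\operatorname{TV}(\eta)\leq2.24\|\eta\|_*, \tag{6.1}$$

where TV denotes total variation on the whole line.

LEMMA 6a. *There is exactly one $\eta\in\mathcal H$ with $\|\eta\|_*\leq0.18$ such that, if $\gamma=U+\eta$ and $m=\gamma-Z$, then $m*m*m$ is constant on $(-1,1)$.*

PROOF. On $(-1,1)$,
$$m*m*m=\gamma*\gamma*\gamma-3Z*\gamma*\gamma+\tfrac32\gamma .$$
Also $U*U*U=(3-x^2)/8$ there, and $Z*U=\frac14$ almost everywhere on $(-2,2)$. The condition is therefore

$$\eta=\Pi\big[\tfrac1{12}x^2-2U*U*\eta+2Z*\eta*\eta-2U*\eta*\eta-\tfrac23\eta*\eta*\eta\big], \tag{6.2}$$

where $\Pi$ restricts a function to $[-1,1]$ and subtracts its mean. Write $z=\|\eta\|_*$. We bound the norms of the five terms by means of (6.1).

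1. The first has norm less than $0.137$.
2. The second has derivative $\int_0^x\eta$, which vanishes at $0$ and $\pm1$. Its norm is at most $z/\pi^2$.
3. The third is a translate of the convolution of $\eta$ with itself on a circle of length 2. Its norm is at most $\|\eta\|_1z\leq0.451z^2$.
4. The fourth has derivative $(\eta*\eta)(x-1)-(\eta*\eta)(x+1)$. Its norm is at most $\sqrt2\,\|\eta\|_1\|\eta\|_2\leq0.203z^2$.
5. The fifth has norm at most $\frac23\operatorname{TV}(\eta)\|\eta\|_1\|\eta\|_2\leq0.22z^3$.

For $z\leq0.18$ the sum is less than $0.18$. The same bounds hold for the corresponding multilinear expressions, so the right side of (6.2) has Lipschitz constant less than $0.4$ on this ball. The lemma follows from the contraction principle.

THEOREM 6A. *Let $d=3$, and let $\gamma$ be as in Lemma 6a. Up to scale and normalization, the minimizer of $C$ in $\mathcal P$ is the function $K$ with transform*

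$$k(t)=t^{-4}\{\hat\gamma(t)-\cos t\}^2.$$

*It is strictly decreasing in the radius for $0<|y|<2$, and it vanishes for $|y|\geq2$.*

REMARK. The iteration (6.2) may be started at $\eta=0$. This first approximation is the convolution with itself of the uniform density on the unit ball.

PROOF. Since $\int_0^1\eta=0$, the integral of $\eta$ over any interval $(x,1)$ is at most $\frac14\|\eta\|_1$ in absolute value. With (6.1), this gives

$$\|\eta\|_2\leq0.058,\quad\|\eta\|_1\leq0.082,\quad\|\eta\|_\infty\leq0.074,\quad\Big|\int_x^1\eta\Big|\leq0.021,\quad\operatorname{TV}(\gamma)\leq1.41. \tag{6.3}$$

Let $g$ be the function supported in $[-1,1]$ with $g''=-m$. Its transform is $G=(\hat\gamma-\cos t)/t^2$, so $k=G^2$. Put $\xi=\int x^2\eta=\int(x^2-\frac13)\eta$. Then $|\xi|\leq0.025$ and $G(0)=\frac13-\frac12\xi>0$.

A radial function $\varphi$ on $\mathbb R^3$ has a one-dimensional marginal $\varphi_1$ with the same transform, and $\varphi_1'=-2\pi x\varphi$. In particular $2\pi xK=-(g*g)'$.

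*Shape of $K$.* Since $G=O(t^{-2})$, the function $w=-\Delta K$ is in $L^2(\mathbb R^3)$. The function $V=2\pi xw=-(2\pi xK)''$ is odd, vanishes for $x>2$, and satisfies $V'=m*m$. Thus $V(0+)=\frac14$, and on $(0,2)$

$$V'(x)=-\tfrac14x+\int_{x-1}^1\eta+(\eta*\eta)(x)-\eta(x-1).$$

By (6.3), on $(0,2)$,

$$|V'(x)+\tfrac14x|\leq0.1,\qquad|V(x)-\tfrac14+\tfrac18x^2|\leq0.021+0.025x. \tag{6.4}$$

So $V$ is positive on $(0,1]$ and decreasing on $(1,2)$. The function $2\pi x^2K'(x)$ has derivative $-xV$ and vanishes at $0$ and at $2$. It is therefore negative on $(0,2)$. This proves the assertion about the shape, and shows that $K\in\mathcal C$.

*Choice of $q$.* Take $q=(\mu-\lambda|y|^2)/(2\pi)$, and put
$$Q=\mu x-\lambda x^3,\qquad P=(V-Q)'=m*m-\mu+3\lambda x^2 .$$
For radial $\varphi$ we then have

$$2\pi L(\varphi)=2\pi\int(w-q)\varphi\,dy=-\int_{-\infty}^\infty(V-Q)\varphi_1'\,dx=\langle P,\varphi_1\rangle. \tag{6.5}$$

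Let $c_0$ be the constant value in Lemma 6a. Averaging over $(-1,1)$ gives

$$c_0=(U*\gamma*\gamma*\gamma)(0)=\tfrac13-\tfrac38\xi+3\|U*\eta\|_2^2+(U*\eta*\eta*\eta)(0)\geq0.32.$$

Choose $\lambda=c_0/(2-3\xi)$, so that $\lambda>0.15$. Then $(P*g)''=-P*m=0$ on $(-1,1)$, and the even function $P*g$ is constant there. Choose $\mu$ so that

$$P*g=0\quad\text{on }(-1,1). \tag{6.6}$$

Then $2\pi L(K)=\langle P,g*g\rangle=0$, which also shows that $\mu>0$.

Now $E(\varphi)-E(K)=L(\varphi)+\frac12J(\varphi-K)$. By Theorem 1A and (2.2), it remains only to prove that $L(\varphi)\geq0$ for Schwartz functions $\varphi\in\mathcal C$. We do so by constructing the measures of (2.3).

*The measure $b$.* Let $s$ be smooth with compact support in $(-1,1)$, and put $\tilde s(x)=\overline{s(-x)}$. Subtract multiples of $g$ and $g'$ from $s$ to obtain $s_0$ with $\int s_0=\int xs_0=0$. By (6.6),

$$\langle P,s*\tilde s\rangle=\langle P,s_0*\tilde s_0\rangle=\|m*s_0\|_2^2\geq0.$$

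We now use Krein's continuation theorem (see [9]). It states that if $\Psi$ is real, even and continuous on $(-2,2)$, with $\Psi(0)=0$ and $\langle\Psi'',s*\tilde s\rangle\geq0$ for all such $s$, then

$$\Psi(x)=\int_{[0,\infty)}\frac{1-\cos tx}{t^2}\,db(t) \tag{6.7}$$

for some nonnegative measure $b$ with $\int(1+t^2)^{-1}db<\infty$. Apply this to $\Psi(x)=\int_0^x(V-Q)$. Extend $\Psi$ from $(-2,2)$ to the line by (6.7), and let $B=\Psi'$ in the sense of distributions.

For $\rho<1$ we have
$$\int G(\rho t)^2\,db=\langle P,\rho^{-1}(g*g)(\cdot/\rho)\rangle ,$$
which tends to 0 as $\rho\uparrow1$. Thus $b$ is carried by the zeros of $G$. It follows that $m*B=0$, that is,

$$B(x+2)+B(x)=2(\gamma*B)(x+1). \tag{6.8}$$

The function $\hat\gamma(t)-\cos t$ is positive for $0<t\leq\pi$, because $\gamma$ is a probability density on $(-1,1)$. For $\pi\leq t\leq4$ it is at least $0.65-0.32-0.082>0$. So at a positive zero of $G$ we have $t>4$ and $|\cos t|=|\hat\gamma(t)|\leq1.41/t$, whence $2|\hat\gamma(t)|/t\leq\frac92(1-\cos t)/t^2$. Therefore

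$$|2(\gamma*B)(x)|=\Big|2\int\hat\gamma(t)\frac{\sin tx}{t}\,db\Big|\leq\tfrac92\Psi(1). \tag{6.9}$$

By (6.8) and (6.9), $B$ is a function of at most linear growth. Also $\int_0^1V\leq\frac14$ by (6.4), so that

$$2\mu+4\Psi(1)\leq1+\lambda, \tag{6.10}$$

where both terms on the left are nonnegative.

*The measure $a$.* The odd function $\alpha=V-Q-B$ vanishes on $(-2,2)$. For almost every $x$ in $(0,2)$, (6.8)–(6.10) give

$$\begin{aligned}\alpha(x+2)&\geq V(x)-Q(x)-Q(x+2)-\tfrac92\Psi(1)\\&\geq V(x)+\lambda(8+12x+6x^2)-(x+\tfrac98)(1+\lambda).\end{aligned}$$

By (6.4) and $\lambda>0.15$, the last expression exceeds $0.13$. Next, $V\leq\frac13$ on $(0,\infty)$. Using (6.8) twice, we find for almost every $x>0$ that

$$\alpha(x+4)-\alpha(x)\geq-\tfrac13+64\lambda-4\mu-9\Psi(1)\geq-\tfrac13+64\lambda-\tfrac94(1+\lambda)>0.$$

Hence $\alpha\geq0$ almost everywhere on $(0,\infty)$. For a Schwartz function $\varphi\in\mathcal C$, (6.5) now gives

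$$2\pi L(\varphi)=\int\hat\varphi\,db+4\pi\int_0^\infty x\,\alpha(x)\varphi(x)\,dx\geq0,$$

which completes the proof.
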